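# A Short Proof of Hantler's Theorem on Surrogate Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hantler's theorem that a sequence minimizing an expected surrogate cost avoids a prohibited set with probability tending to one. The proof compares the sequence with one constant at a time and sums the resulting inequalities. It uses no measurable selection, semicontinuity, uniform gap, or interchange of infimum and expectation. It also shows that the openness hypothesis of the original theorem can be dropped.

## 1 Introduction

Our subject is the passage from a pointwise condition on a surrogate cost to a guarantee for the functions that nearly minimize its expectation. This section explains the question and compares our argument with earlier ones. Section 2 fixes the setting, section 3 contains the whole proof, and sections 4 to 6 recover the applications.

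Each object $\omega$ of a probability space carries a distribution $\pi(\omega)$ on a set of classes or parameters. A decision $s$ taken at $\omega$ has surrogate cost $\langle s,\pi(\omega)\rangle$. Some decisions are prohibited, for instance those that name a wrong class. Suppose that at every object some decision is cheaper than all the prohibited ones by a positive amount, which we call a gap. Hantler [3, Theorem 1] proved that, for a separable set of decisions, rules whose expected costs tend to the infimum make prohibited decisions with probability tending to zero. The difficulty is that both the cheaper decision and the gap depend on the object.

For finitely many classes, Zhang [6] handles this by making the gap uniform. Hantler sorts the distributions by the size of the gap, proves by semicontinuity that the resulting sets are Borel, and builds on each of them a measurable selector of cheaper decisions. He then substitutes the selector for the given rule and accounts for the probability left over. Steinwart's general calibration theorem [5, Theorem 2.8] also works with measurable pointwise near-minimizers, whose existence is a separate theorem [5, Theorem 3.2]. The shortest route we know through standard results begins by proving that the infimum of the expected costs is the expectation of the pointwise infimum. This is an interchange theorem of the kind found in [4, Theorem 14.60], [2] and [1, Theorem 6]. One then extracts a subsequence whose costs converge almost surely.

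None of these preparations is needed. A rule that is within $\delta$ of optimal can save at most $\delta$ by switching to a *fixed* decision wherever that decision is cheaper. Along a fast subsequence these savings are almost surely summable. We choose the cheaper decision only after the integration is over and a single object has been fixed. The choice therefore need not be measurable, and the gap need be neither measurable nor uniform.

The ingredients are not new. Using a countable dense set and improving a rule on an event both come from [3]. Taking the cheaper of two rules is the elementary step behind the directedness conditions of [1, 2]. Passing to a summable subsequence is the classical device from the proofs of the Riesz subsequence theorem and the completeness of $L^1$. Our contribution is the observation that comparison with constants already proves the theorem.

## 2 Notation and Assumptions

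We keep the notation of [3]. Let $(\Omega,\Sigma,P)$ be a probability space, $\mathcal S$ a subset of a real topological vector space $\mathcal X$, and $\mathcal X^*$ the strong dual of $\mathcal X$. For a prohibited set $\mathcal D\subset\mathcal S\times\mathcal X^*$, write

$$d(\mu)=\inf\{\langle s,\mu\rangle:(s,\mu)\in\mathcal D\},\qquad \inf\emptyset=+\infty .$$

Let $\mathcal M\subset\mathcal X^*$ satisfy the gap condition:

$$\text{for every }\mu\in\mathcal M\text{ there is }s\in\mathcal S\text{ with }\langle s,\mu\rangle<d(\mu). \tag{1}$$

In [3] the sections $\{\mu\in\mathcal M:(s,\mu)\in\mathcal D\}$ are also required to be open in $\mathcal M$. We do not assume this.

The measurable maps from $\Omega$ to $\mathcal S$ and to $\mathcal M$ form the sets $\mathfrak F$ and $\mathfrak M$. Given $\pi\in\mathfrak M$, put

$$R(f)=E[\langle f,\pi\rangle],\qquad I=\inf_{f\in\mathfrak F}R(f),$$

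where the infimum runs over the $f$ for which $R(f)$ exists in $[-\infty,\infty]$. For each $s\in\mathcal S$ the function $\langle s,\pi\rangle$ is measurable, because evaluation at $s$ is continuous on $\mathcal X^*$. We write $t^+=\max(t,0)$.

As in [3], the expectations and probabilities named in a statement are understood to be defined, and convergence means convergence to a real number. The remarks in section 3 show that nothing is lost by these conventions.

## 3 Main Results

We show that an object at which infinitely many of the rules make a prohibited decision would force a convergent series to diverge.

**Theorem 1.** *Let $\mathcal S$ be separable and $\pi\in\mathfrak M$. Every sequence $f_j\in\mathfrak F$ with $R(f_j)\to I>-\infty$ satisfies $P[(f_j,\pi)\in\mathcal D]\to0$.*

*Proof.* Let $B_j=\{(f_j,\pi)\in\mathcal D\}$. If the conclusion fails, pass to a subsequence with $P(B_j)\ge\epsilon>0$ and $R(f_j)\le I+2^{-j}$ for all $j$.

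Fix $s\in\mathcal S$. Replacing $f_j$ by $s$ on the event $\{\langle f_j-s,\pi\rangle>0\}$ gives a member of $\mathfrak F$ with expected cost $R(f_j)-E[\langle f_j-s,\pi\rangle^+]$. This is at least $I$, so

$$E[\langle f_j-s,\pi\rangle^+]\le 2^{-j}. \tag{2}$$

Summing over $j$ shows that, almost surely,

$$\sum_j\langle f_j-s,\pi\rangle^+<\infty. \tag{3}$$

Let $Q$ be a countable dense subset of $\mathcal S$. Since $P\big(\bigcap_n\bigcup_{j\ge n}B_j\big)\ge\epsilon$, some $\omega$ lies in infinitely many $B_j$ and satisfies (3) for every $s\in Q$. Put $\mu=\pi(\omega)$. By (1) and the continuity of $\mu$, some $s\in Q$ has $\langle s,\mu\rangle<d(\mu)$. For this $s$ and $\omega$, infinitely many terms of (3) are at least $d(\mu)-\langle s,\mu\rangle>0$, a contradiction. □

Separability passes to subsets of a metrizable space, so Hantler's second theorem follows.

**Theorem 2.** *Let $\mathcal X$ be separable and metrizable and $\pi\in\mathfrak M$. Every sequence $f_j\in\mathfrak F$ with $R(f_j)\to I>-\infty$ satisfies $P[(f_j,\pi)\in\mathcal D]\to0$.*

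**Remarks.** These concern other readings of the statement in [3]. The proof above does not depend on them.

(a) Suppose the $B_j$ are not assumed measurable. Under Hantler's openness hypothesis, the set

$$\{\mu\in\mathcal M:d(\mu)<t\}=\bigcup_{s\in\mathcal S}\{\mu\in\mathcal M:(s,\mu)\in\mathcal D,\ \langle s,\mu\rangle<t\}$$

is open in $\mathcal M$ for every real $t$. Hence $\{\langle f_j,\pi\rangle\ge d(\pi)\}$ is an event containing $B_j$. The proof applies word for word to these events, so the outer probabilities of the $B_j$ tend to zero.

(b) Suppose $I$ is defined using only rules of integrable cost. Then make the replacement on $\{0<\langle f_j-s,\pi\rangle\le n\}$ and let $n\to\infty$. Monotone convergence again gives (2).

(c) The value $I=+\infty$ cannot be admitted, here or in [3]. A counterexample is $\mathcal X=\mathbb R$, $\mathcal S=\{1,2\}$, $\mathcal D=\{2\}\times\mathbb R$, $\mathcal M=(0,\infty)$ and $f_j\equiv2$, with $E[\pi]=\infty$.

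## 4 Applications

Let $(\mathcal Y,L)$ be a $\sigma$-compact metric space and $\mathcal X$ the separable Banach space $C_0(\mathcal Y)$. Let $\mathcal M$ consist of Borel probabilities on $\mathcal Y$, acting by $\langle s,\mu\rangle=\int s\,d\mu$. Then $R(f)$ is the expected surrogate cost when $\omega$ is drawn from $P$ and its class or parameter from $\pi(\omega)$.

A Borel map $\mathcal T:\mathcal S\to\mathcal Y$ turns decisions into estimates, and $\mathcal T^*\mu\subset\mathcal Y$ is the set of optimal estimates for $\mu$. We assume that $\mu\mapsto L(y,\mathcal T^*\mu)$ is Borel for each $y$, which is weaker than the lower semicontinuity assumed in [3]. The gap condition takes the following form: for all $\mu\in\mathcal M$ and $\epsilon>0$,

$$\inf_{s\in\mathcal S}\int s\,d\mu<\inf\left\{\int s\,d\mu:s\in\mathcal S,\ L(\mathcal Ts,\mathcal T^*\mu)>\epsilon\right\}. \tag{4}$$

**Corollary 1.** *Assume (4), and let $\pi\in\mathfrak M$ and $f_j\in\mathfrak F$ satisfy $R(f_j)\to I>-\infty$. Then $L(\mathcal Tf_j,\mathcal T^*\pi)\to0$ in probability.*

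*Proof.* For a dense sequence $y_k$ in $\mathcal Y$,

$$L(\mathcal Tf_j,\mathcal T^*\pi)=\inf_k\big[L(\mathcal Tf_j,y_k)+L(y_k,\mathcal T^*\pi)\big],$$

so this distance is measurable. Apply Theorem 2 to $\mathcal D=\{(s,\mu)\in\mathcal S\times\mathcal M:L(\mathcal Ts,\mathcal T^*\mu)>\epsilon\}$ for each $\epsilon>0$. □

## 5 Classification

Let $\mathcal Y$ be countable, $L$ the zero-one loss, and $\mathcal T^*\mu$ the set of most probable classes. The function $\mu\mapsto L(y,\mathcal T^*\mu)$ is the indicator of the open set $\{\mu:\mu(y)<\max_z\mu(z)\}$. Under (4), Corollary 1 says that $\mathcal Tf_j$ names a most probable class with probability tending to one.

**Example:** The following is a normalized form of an example in [3]. Let $e_y$ be the indicator of $\{y\}$, and take $\mathcal S=\{-e_y:y\in\mathcal Y\}$ with $\mathcal T(-e_y)=y$. The cost of $-e_y$ is $-\mu(y)$. Only finitely many classes have mass above $\frac12\max_z\mu(z)$, so the masses that are not maximal are bounded away from the maximum. This gives (4). □

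## 6 Regression Analysis in $\mathbb R^n$

Let $\mathcal Y\subset\mathbb R^n$ be compact and convex, $L$ the Euclidean distance, and $\mathcal T^*\mu=\{\bar\mu\}$, where $\bar\mu=\int y\,d\mu(y)$. The mean $\bar\mu$ is continuous in $\mu$ and is the best estimate for squared error. Under (4), Corollary 1 says that $\mathcal Tf_j$ converges in probability to the conditional mean.

**Example:** For least squares, take $\mathcal S=\{s_a:a\in\mathcal Y\}$ with $s_a(y)=\|y-a\|^2$ and $\mathcal Ts_a=a$. The map $\mathcal T$ is continuous, being the inverse of a continuous injection on a compact set. Condition (4) follows from $\langle s_a-s_{\bar\mu},\mu\rangle=\|a-\bar\mu\|^2$. □

## 7 Conclusion

Hantler's theorem follows from inequality (2) and a summation, with no openness assumption on the prohibited set. The topology of $\mathcal S$ serves only to supply countably many decisions among which a witness for (1) can always be found.
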